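\documentclass[11pt]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,booktabs}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\numberwithin{equation}{section}

\DeclareMathOperator*{\argmax}{arg\,max}
\DeclareMathOperator{\softp}{sp}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\eps}{\varepsilon}
\newcommand{\kex}{\kappa_{\mathrm{ex}}}
\newcommand{\kcvx}{\kappa_{\mathrm{cvx}}}
\newcommand{\kstab}{\kappa_{\mathrm{stab}}}
\newcommand{\cls}{\mathcal C(\mathfrak s)}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newtheorem*{notation}{Notation}

\title[Exact regularization thresholds for state-space models]
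{Exact regularization thresholds in the ensemble control of state-space models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Feng and Lu treat the training of a continuous-time state-space model as ensemble
control of a parameter path. They prove existence, convexity, and convergence of
projected gradient descent when the weight $\tau$ of a quadratic regularizer is large.
We determine exactly how large it must be, in the worst case over all models and
parameter sets obeying given positive coefficient bounds. There are two explicit
thresholds $\kex<\kcvx$. Existence is guaranteed if and only if $\tau\ge\kex$.
Convexity and convergence to the optimal value are guaranteed if and only if
$\tau\ge\kcvx$. For a long horizon $T$ and state matrices of norm at most $M_A$, the
thresholds have orders $e^{2M_AT}$ and $Te^{2M_AT}$, whereas the known sufficient
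constant has order $T^6e^{6M_AT}$. Both thresholds also limit other algorithms. Below
$\kcvx$, accuracy $\eps$ with $m\ge2$ parameters requires $\eps^{-\Omega(m)}$
evaluations of the coefficients. Below $\kex$, inverse-polynomial accuracy is NP-hard
for a fixed model with three states and one parameter. Between the thresholds,
$\eps^{-O(m)}$ operations suffice, up to a polynomial factor in the model size, for
finite ensembles with data Lipschitz in time and parameters in a ball.
\end{abstract}

\maketitle

\section{Introduction}

State-space models (SSMs) such as S4 \cite{S4} and Mamba \cite{Mamba} process a
sequence by running a linear dynamical system whose coefficients may depend on the
input. Feng and Lu \cite{FL} view their training in continuous time as an ensemble
control problem: one parameter path $u:[0,T]\to U\subset\R^m$ steers the trajectories of
all input sequences at once. The objective $J^\tau$ is the mean squared tracking error
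plus $\frac\tau2\|u\|_{L^2}^2$. From the horizon and the bounds on the coefficients they
construct a constant $\kstab$. For $\tau\ge\kstab$, they show that $J^\tau$ is convex,
that it has a minimizer, and that projected gradient descent converges. The rate is
$O(1/k)$ at $\tau=\kstab$ and geometric above it.

This leaves three questions. Does $\kstab$ have the right size? Do existence and
convergence require the same amount of regularization? Can another algorithm succeed
with less? We answer them in the worst case over the class of models considered in
\cite{FL}. The answers involve two numbers, both computed from the same bounds as
$\kstab$. The first, $\kex$, is the maximum of an explicit function on $[0,T]$. The
second, $\kcvx$, is the largest eigenvalue of an explicit operator on $L^2(0,T)$.
Table~\ref{tab:phases} summarizes the three resulting regimes.

\begin{table}[ht]
\centering
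\caption{Worst-case behavior for fixed coefficient bounds and fixed $\tau$. The last two
costs refer to finite instances (Definition~\ref{def:finite}), with polynomial factors
in their size omitted.}
\label{tab:phases}
\begin{tabular}{@{}lll@{}}
\toprule
\textbf{Regularization}&\textbf{Minimizer}&\textbf{Cost of accuracy $\eps$}\\
\midrule
$\tau>\kcvx$&exists and is unique&$O(\log(1/\eps))$ gradient steps\\
$\kex<\tau<\kcvx$&exists, may be nonunique&$\eps^{-\Theta(m)}$ evaluations, $m\ge2$\\
$0<\tau<\kex$&may not exist&NP-hard for $m=1$, with $1/\eps$ in unary\\
\bottomrule
\end{tabular}
\end{table}

The paper makes three contributions. First, we extend the convergence theorem of
\cite{FL} down to $\kcvx$ and show that it fails at every smaller $\tau$, already for
one input sequence and three states. We also show that its rates are optimal up to
constant factors in the iteration count. Second, we prove that existence persists down
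to $\kex$ and fails at every smaller $\tau$. Nonexistence also occurs in the selective
S6 layer used as an example in \cite{FL}. Third, we prove lower bounds for arbitrary
algorithms: a query bound below $\kcvx$ and NP-hardness below $\kex$. A randomized
algorithm shows that, between the thresholds, the query bound has an exponent of the
right order and the NP-hard problem becomes tractable.

Like $\kstab$, our thresholds do not depend on the parameter set $U$, and they are exact
among constants with this property. The extremal examples use a small ball $U$. A
particular architecture or a prescribed $U$ may need less regularization, although
Remark~\ref{rem:fixedU} shows that the order $Te^{2M_AT}$ persists for every symmetric
interval $U$.

Section~\ref{sec:form} defines the problem and the thresholds.
Section~\ref{sec:upper} proves existence and convergence above them.
Sections~\ref{sec:cvx} and~\ref{sec:ex} contain the examples and lower bounds, and
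Section~\ref{sec:alg} gives the matching algorithm.

\subsection*{Related Work}

The closest work is \cite{FL}, whose formulation, gradient formula, and derivation of
rates from curvature bounds we use. The companion paper \cite{FL2} obtains such rates
under concavity of the Hamiltonian, following \cite{KSSZ}. Frikha and Haouas \cite{FH}
give curvature criteria for mean-field control. They also exhibit a binary-action model
with a sharp convexity threshold at which the number of minimizers changes. That
threshold concerns one model, while ours are extremal over a class and also limit
arbitrary algorithms. Conditions on the size of the adjoint that ensure global
optimality appear in \cite{ADH}. El Mezegueldy and Dardour \cite{ED} prove uniqueness
uniformly in the horizon for stable bilinear problems with zero target and an $L^1$
penalty. For control-affine ensembles, minimizers exist for every positive quadratic
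weight \cite{Sca}. The threshold $\kex$ comes from nonlinear dependence on the
parameters.

Several of our tools are classical. Relaxed controls and nonexistence through rapid
oscillation are described by Young \cite{Young}. Hiding a small bump to bound the number
of queries goes back to Nemirovski and Yudin \cite{NY}. Our reduction uses H\aa stad's
theorem on Max-Cut \cite{Has}. The algorithm combines guessing an optimum on a random
sample \cite{AKK}, random quadrature for differential equations \cite{Ste}, and the
repeated halving used to construct exponential attractors \cite{EMZ}. General run-time
bounds for global optimization in Hilbert space are given in \cite{HC}.

\begin{notation}
We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_{\mathrm{op}}$ for the operator
norm of a linear or multilinear map, and $\|\cdot\|_\infty$ for the supremum norm. The
norm and inner product of $L^2(0,T)$ are $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$.
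Throughout, $\tau>0$. The letters $K$ and $c$ denote positive constants that may change
from line to line. They depend only on $\tau$ and on the list $\mathfrak s$ introduced
below, and not on any dimension.
\end{notation}

\section{SSM Training and Its Two Thresholds}\label{sec:form}

We recall the training problem of \cite{FL}, fix the class over which worst cases are
taken, and define the thresholds.

\subsection{The parameter-path problem}

Let $\mathcal U$ be the set of measurable maps $u:[0,T]\to U$. For an input sequence
$\omega\in\Omega$, the state $x^u(t,\omega)\in\R^n$ solves
\[
\dot x^u=A(t,\omega;u(t))x^u+B(t,\omega;u(t)),\qquad x^u(0,\omega)=x_0(\omega).
\]
Given a readout $C\in\R^{d'\times n}$ and targets $\mathcal F[\omega]$, the objective is
\[
J^\tau[u]:=\int_0^T\E_\omega|Cx^u(t,\omega)-\mathcal F[\omega](t)|^2\,\dd t
+\frac\tau2\|u\|^2 .
\]
A control is \emph{$\eps$-optimal} if $J^\tau[u]\le\inf_{\mathcal U}J^\tau+\eps$. Fix a list
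\[
\mathfrak s=(T,a,M_A,M_B,G_A,G_B,H_A,H_B,M_0,M_C,M_F)
\]
in which $-M_A<a\le M_A$, $M_0\ge0$, and all other entries are positive.

\begin{assumption}\label{ass:main}
The data satisfy the following conditions.
\begin{enumerate}
\item $\Omega\subset C([0,T];\R^d)$ is compact and carries a Borel probability measure.
The maps $x_0:\Omega\to\R^n$ and $\mathcal F:\Omega\to C([0,T];\R^{d'})$ are continuous.
\item $U\subset\R^m$ is a compact convex set with nonempty interior. The maps $A,B$ are
jointly continuous, and are $C^2$ in the parameter $\theta$ on a neighborhood of $U$.
\item For all $t,\omega$, all $\theta\in U$, and all $z\in\R^n$,
\begin{gather*}
\|A\|_{\mathrm{op}}\le M_A,\quad z\cdot Az\le a|z|^2,\quad
\|D_\theta A\|_{\mathrm{op}}\le G_A,\quad\|D^2_\theta A\|_{\mathrm{op}}\le H_A,\\
|B|\le M_B,\quad\|D_\theta B\|_{\mathrm{op}}\le G_B,\quad
\|D^2_\theta B\|_{\mathrm{op}}\le H_B,\\
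|x_0|\le M_0,\quad\|C\|_{\mathrm{op}}\le M_C,\quad|\mathcal F[\omega](t)|\le M_F.
\end{gather*}
\end{enumerate}
\end{assumption}

Let $\cls$ be the class of all such instances, with arbitrary dimensions and arbitrary
$U$. For $a=M_A$ the one-sided bound on $A$ is automatic, and we recover
\cite[Assumption~2.1]{FL} with the given constants. Taking $a<0$ describes dissipative
models.

The adjoint and the parameter-dependent part of the Hamiltonian are
\begin{gather*}
\dot p^u=-A^\top p^u+2C^\top(Cx^u-\mathcal F),\qquad p^u(T)=0,\\
H_t^\tau(x,p,\theta):=\E_\omega\bigl[p\cdot(A(t,\omega;\theta)x+B(t,\omega;\theta))\bigr]
-\frac\tau2|\theta|^2 .
\end{gather*}
If $\dot z=Az+f$ and $z(0)=0$, integrating the derivative of $p^u\cdot z$ gives
\begin{equation}\label{eq:duality}
2\int_0^T(Cx^u-\mathcal F)\cdot Cz\,\dd t=-\int_0^Tp^u\cdot f\,\dd t .
\end{equation}
Hence the gradient of $J^\tau$ is
$G[u](t)=-\nabla_\theta H_t^\tau(x^u(t),p^u(t),u(t))$; see \cite[Corollary~3.1]{FL}.
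With $P_U$ the Euclidean projection onto $U$, projected gradient descent is
\begin{equation}\label{eq:pgd}
u^{(k+1)}(t)=P_U\bigl(u^{(k)}(t)-\lambda^{-1}G[u^{(k)}](t)\bigr).
\end{equation}

Our statements about other algorithms use the following subclass.

\begin{definition}[Finite instances and queries]\label{def:finite}
An instance is \emph{finite} if $\Omega$ is finite, $U$ is a ball of radius at most one
centered at $0$, and $A,B,\mathcal F[\omega]$ are $\Lambda$-Lipschitz in $t$ for a given
$\Lambda$. Its \emph{size} is $S:=n+d'+|\Omega|+\Lambda$. A \emph{query} at
$\theta\in U$ returns $A$, $B$, and their first two parameter derivatives at $\theta$,
for all $(t,\omega)$. The rest of the instance is known to the algorithm.
\end{definition}

\subsection{The thresholds}

Define two nonnegative scalar functions on $[0,T]$ by
\begin{equation}\label{eq:XP}
\dot X=aX+M_B,\quad X(0)=M_0,\qquad
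-\dot P=aP+2M_C(M_CX+M_F),\quad P(T)=0 .
\end{equation}
Set
\[
g:=G_AX+G_B,\qquad w:=P\,(H_AX+H_B),\qquad
\mathsf k(t,s)=\mathsf k(s,t):=G_AP(t)e^{a(t-s)}g(s)\quad(s\le t),
\]
and introduce the operators
\[
(\mathcal Kv)(t):=w(t)v(t)+\int_0^T\mathsf k(t,s)v(s)\,\dd s,\qquad
(\mathcal Vv)(t):=\int_0^te^{a(t-s)}g(s)v(s)\,\dd s
\]
on $L^2(0,T)$. They act componentwise on vector-valued functions.

\begin{definition}[Existence and convexity thresholds]
We set
\[
\boxed{\ \kex:=\max_{0\le t\le T}w(t),\qquad
\kcvx:=\sup_{\|v\|=1}\langle v,\mathcal Kv\rangle\ }
\]
and $L:=\tau+\kcvx+2M_C^2\|\mathcal V\|_{\mathrm{op}}^2$.
\end{definition}

\begin{proposition}[Size of the thresholds]\label{prop:size}
The following statements hold.
\begin{enumerate}
\item We have $0<\kex<\kcvx$, and $\kcvx$ is an eigenvalue of $\mathcal K$ with a
continuous eigenfunction. For fixed $T$, both thresholds are continuous in the other
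entries of $\mathfrak s$. They increase strictly with $M_C$ and tend to zero with $M_C$.
\item As $T\to\infty$ with the other entries fixed,
\[
(\kex,\kcvx)\asymp
\begin{cases}
(e^{2aT},\,Te^{2aT}),&a>0,\\
(T^3,\,T^4),&a=0,\\
(1,\,1),&a<0.
\end{cases}
\]
\item The constant $\kstab$ of \cite[Section~5.1]{FL} satisfies $\kcvx<\kstab$ and
$L\le\tau+\kstab$. As $T\to\infty$, $\kstab\asymp T^6e^{6M_AT}$.
\end{enumerate}
\end{proposition}

\begin{proof}
See Appendix~\ref{app:size}.
\end{proof}

\section{Existence and Convergence Above the Thresholds}\label{sec:upper}

We first bound the state and adjoint by $X$ and $P$. The function $w$ then controls the
curvature of the Hamiltonian, which gives existence. The operator $\mathcal K$ controls
the curvature of the objective, which gives convergence.

\begin{lemma}[Pointwise bounds]\label{lem:env}
Under Assumption~\ref{ass:main}, every $u\in\mathcal U$ satisfies
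$|x^u(t,\omega)|\le X(t)$ and $|p^u(t,\omega)|\le P(t)$. If $|x(\omega)|\le X(t)$ and
$|p(\omega)|\le P(t)$ for all $\omega$, then
$\nabla_\theta^2H_t^\tau(x,p,\theta)\preceq-(\tau-w(t))I$ on $U$.
\end{lemma}

\begin{proof}
By the one-sided bound on $A$, the propagator $\Phi$ of $\dot z=Az$ satisfies
$\|\Phi(t,s)\|_{\mathrm{op}}\le e^{a(t-s)}$ for $s\le t$. Variation of constants and
\eqref{eq:XP} give the first two bounds. For the third, the Hessian of $p\cdot(Ax+B)$
has norm at most $P(H_AX+H_B)=w$.
\end{proof}

\begin{theorem}[Existence]\label{thm:exist}
Suppose Assumption~\ref{ass:main} holds and $\tau\ge\kex$. Then $J^\tau$ has a
minimizer. If $\tau>\kex$, it has a continuous minimizer $u^\star$ such that
\begin{equation}\label{eq:max}
u^\star(t)=\argmax_{\theta\in U}H_t^\tau\bigl(x^{u^\star}(t),p^{u^\star}(t),\theta\bigr),
\qquad0\le t\le T.
\end{equation}
\end{theorem}

\begin{proof}
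A relaxed control is a measurable family $(\nu_t)$ of probability measures on $U$. Its
state, adjoint, and cost are defined by averaging $A$, $B$, and $|\theta|^2$ against
$\nu_t$. Lemma~\ref{lem:env} and \eqref{eq:duality} hold for relaxed controls with the
same proofs.

The measures $\dd t\,\nu_t(\dd\theta)$ form a weakly compact set. Along a convergent
sequence, the averaged coefficients converge weakly-$*$ in $L^\infty(0,T)$ for each
$\omega$. The states then converge uniformly in $t$, by the Arzel\`a--Ascoli theorem and
uniqueness for the limit equation. The costs converge by dominated convergence. Hence
there is an optimal relaxed control $\nu$.

Put $h_t(\theta):=H_t^\tau(x^\nu(t),p^\nu(t),\theta)$, which is continuous in
$(t,\theta)$. The function $w$ is analytic, with $w\le\tau$ and $w(T)=0$. Thus $w<\tau$
outside a finite set, which is empty if $\tau>\kex$. Outside this set $h_t$ is strongly
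concave, so it has a unique maximizer $u^\star(t)$, continuous in $t$. By
\eqref{eq:duality}, the derivative of the cost along $(1-s)\nu_t+s\delta_{u^\star(t)}$
at $s=0$ is
\[
\int_0^T\Bigl(\int_Uh_t\,\dd\nu_t-h_t(u^\star(t))\Bigr)\dd t .
\]
This is nonnegative by optimality, while its integrand is nonpositive. Therefore
$\nu_t=\delta_{u^\star(t)}$ for a.e.\ $t$, which proves both assertions.
\end{proof}

\begin{theorem}[Curvature and convergence]\label{thm:conv}
Suppose Assumption~\ref{ass:main} holds. Whenever $u,u+v\in\mathcal U$,
\begin{equation}\label{eq:curv}
\frac{\tau-\kcvx}2\|v\|^2\le J^\tau[u+v]-J^\tau[u]-\langle G[u],v\rangle\le\frac L2\|v\|^2 .
\end{equation}
If $\tau\ge\kcvx$, then $J^\tau$ is convex, and for $\lambda\ge L$, $k\ge1$, and every
minimizer $u^\star$, the iterates \eqref{eq:pgd} satisfy
\begin{align}
J^\tau[u^{(k)}]-J^\tau[u^\star]&\le\frac\lambda{2k}\|u^{(0)}-u^\star\|^2,\label{eq:sub}\\
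\|u^{(k)}-u^\star\|^2&\le\Bigl(1-\frac{\tau-\kcvx}\lambda\Bigr)^k\|u^{(0)}-u^\star\|^2.
\label{eq:geo}
\end{align}
If $\tau>\kcvx$, the minimizer is unique.
\end{theorem}

\begin{proof}
For each $\omega$, the coefficients along $u+sv$ are $C^2$ functions of $s\in[0,1]$ with
values in $L^1(0,T)$. The state is therefore $C^2$ in $s$. Its first and second
derivatives $y,z$ vanish at $t=0$ and solve
\begin{align*}
\dot y&=Ay+D_\theta A[v]x+D_\theta B[v],\\
\dot z&=Az+f,\qquad f:=2D_\theta A[v]y+D^2_\theta A[v,v]x+D_\theta^2B[v,v].
\end{align*}
Lemma~\ref{lem:env} gives $|y|\le\mathcal V|v|$, and then
\[
\int_0^T|p\cdot f|\,\dd t\le\int_0^T\bigl(2G_AP\,|v|\,\mathcal V|v|+w|v|^2\bigr)\dd t
=\langle|v|,\mathcal K|v|\rangle\le\kcvx\|v\|^2 .
\]
Since $y,z$ are bounded uniformly in $\omega$, we may differentiate under the
expectation. By \eqref{eq:duality},
\[
\frac{\dd^2}{\dd s^2}J^\tau[u+sv]
=\tau\|v\|^2+\E_\omega\int_0^T\bigl(2|Cy|^2-p\cdot f\bigr)\dd t .
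\]
This lies between $(\tau-\kcvx)\|v\|^2$ and $L\|v\|^2$. We obtain \eqref{eq:curv} and
the claims on convexity and uniqueness.

The rates follow as in \cite[Theorem~4.3]{FL}. Combining \eqref{eq:curv} with the
variational inequality for $P_U$ gives, for every $\bar u\in\mathcal U$,
\[
J^\tau[u^{(k+1)}]-J^\tau[\bar u]\le
\frac{\lambda-\tau+\kcvx}2\|u^{(k)}-\bar u\|^2-\frac\lambda2\|u^{(k+1)}-\bar u\|^2 .
\]
Taking $\bar u=u^{(k)}$ shows that the objective is nonincreasing. Taking
$\bar u=u^\star$ gives \eqref{eq:geo} by iteration and \eqref{eq:sub} by summation.
\end{proof}

\begin{remark}
Since $\kstab>\kcvx$, the critical case $\tau=\kstab$ of \cite[Theorem~5.1]{FL} in fact
has a unique minimizer and a geometric rate for every instance in $\cls$.
\end{remark}

\section{Lower Bounds at the Convexity Threshold}\label{sec:cvx}

To approach equality in the lower curvature bound, the first variation $y$ must be
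invisible to the readout, while the second variation must reduce the residual as much as
possible. A small rotation of the state away from the readout direction does both.

\subsection{An extremal model}

We first leave some room in the bounds. A \emph{reduced list} $\mathfrak s'$ has the same
$T$ and $M_A$ as $\mathfrak s$, has $-M_A<a'<a$, and has each other entry multiplied by
a factor in $(0,1)$. Denote its thresholds by $\kex'$ and $\kcvx'$. By
Proposition~\ref{prop:size}(1), they can be arbitrarily close to $\kex$ and $\kcvx$.
Decreasing $M_C'$ then makes $\kcvx'$ equal to any prescribed number in $(0,\kcvx)$. If
$\tau<\kcvx$, we may arrange $\kcvx'=\tau$ and increase $M_C'$ slightly to get
\begin{equation}\label{eq:window}
\kex'<\tau<\kcvx'.
\end{equation}
In the constructions of this section and the next, the constants $a,M_B,G_A,\dots$ and
the objects $X,P,g,w,\mathcal K,\mathcal V$ refer to the chosen reduced list. Only the
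thresholds keep their primes.

Take one input sequence, $U=\{\theta\in\R^m:|\theta|\le\rho\}$, and the state
$(\xi,y)\in\R\times\R^m$ with
\begin{equation}\label{eq:model}
\begin{aligned}
\dot\xi&=a\xi+M_B-G_A\,u\cdot y-\tfrac12|u|^2(H_A\xi+H_B),&\xi(0)&=M_0,\\
\dot y&=ay+(G_A\xi+G_B)u,&y(0)&=0.
\end{aligned}
\end{equation}
The output is $M_C\xi$ and the target is the constant $-M_F$. The part of $A$ that is
linear in $\theta$ is a skew-symmetric matrix of norm $G_A|\theta|$. Hence the model
obeys the reduced bounds up to errors $O(\rho)$ that do not depend on $m$. For small
$\rho$ it is a finite instance in $\cls$. It stays in $\cls$ if we append states that
start at zero, have drift rate $a$ and readout weight at most $M_C$, and whose other
coefficients and targets are sufficiently small.

\begin{lemma}[Properties of the model]\label{lem:model}
Fix a reduced list. For sufficiently small $\rho$, independent of $m$, the model
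\eqref{eq:model} has the following properties.
\begin{enumerate}
\item Uniformly in $t$, $G[u]=(\tau-\mathcal K)u+O(\|u\|_\infty^3)$. Moreover,
\[
J^\tau[u]=J^\tau[0]+\tfrac12\langle u,(\tau-\mathcal K)u\rangle+O(\|u\|_\infty^4).
\]
\item If $m=1$ and $\lambda\ge\tau$, the update \eqref{eq:pgd} maps nonpositive controls
to nonpositive controls.
\item If \eqref{eq:window} holds, there is a continuous scalar function $v\not\equiv0$,
independent of $m$, such that $ve$ is a minimizer for every unit vector $e\in\R^m$.
\end{enumerate}
\end{lemma}

\begin{proof}
The adjoint $(\pi,q)$ vanishes at $T$ and solves
\[
\dot\pi=-\bigl(a-\tfrac12H_A|u|^2\bigr)\pi-G_A\,u\cdot q+2M_C(M_C\xi+M_F),\qquad
\dot q=-aq+G_A\pi u .
\]
Up to a term independent of $\theta$, the Hamiltonian is
$\ell\cdot\theta-\frac12b|\theta|^2$, where
\[
\ell:=(G_A\xi+G_B)q-G_A\pi y,\qquad b:=\tau+\pi(H_A\xi+H_B).
\]
Thus $G[u]=bu-\ell$. Let $r=\|u\|_\infty$. The state and adjoint are bounded, so the
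equations give successively
\begin{equation}\label{eq:expand}
|y|+|q|=O(r),\qquad\xi=X+O(r^2),\qquad\pi=-P+O\bigl(r^2(T-t)\bigr).
\end{equation}
Substituting back,
\[
y=\mathcal Vu+O(r^3),\qquad q(t)=G_A\int_t^Te^{a(s-t)}P(s)u(s)\,\dd s+O(r^3).
\]
Hence $b=\tau-w+O(r^2)$ and $\ell=\int_0^T\mathsf k(\cdot,s)u(s)\,\dd s+O(r^3)$. This
proves the expansion of $G$. Integrating it along $s\mapsto su$ completes (1).

Since $P(t)\ge2M_CM_Fe^{-|a|T}(T-t)$, the estimates \eqref{eq:expand} show for small
$\rho$ that $\pi\le0$, $G_A\xi+G_B>0$, and $H_A\xi+H_B>0$. In particular $b\le\tau$. If
$m=1$ and $u\le0$, then $y\le0$ and $q\le0$, so $\ell\le0$. Therefore
$u-G[u]/\lambda=(1-b/\lambda)u+\ell/\lambda\le0$. Projection preserves this sign, which
proves (2).

For (3), take $\rho$ so small that $b$ is bounded below by a positive constant and that
the model obeys a list whose existence threshold is below $\tau$. Both are possible by
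\eqref{eq:window}. Theorem~\ref{thm:exist} gives a continuous minimizer $u^\star$
satisfying \eqref{eq:max}. Since $U$ is a ball, $u^\star(t)=\alpha(t)\ell(t)$ for a
bounded measurable scalar function $\alpha$. If $\zeta\perp q(0)$, the pair
$(\zeta\cdot y,\zeta\cdot q)$ therefore solves a homogeneous linear system with zero
initial data. Thus $\zeta\cdot u^\star=0$, and $u^\star=ve$ for a scalar function $v$ and
a unit vector $e$.

The value $J^\tau[ve]$ depends neither on $e$ nor on $m$. Hence the minimum is the same
in all dimensions, and the function $v$ obtained for $m=1$ serves for all $m$ and $e$.
Finally, (1) applied to a small multiple of the top eigenfunction of $\mathcal K$ shows
that $0$ is not a minimizer.
\end{proof}

\subsection{Failure of uniqueness and of fast optimization}

The model has a sphere of minimizers. We now make one direction on that sphere slightly
better than the others.

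\begin{theorem}[Lower bounds below $\kcvx$]\label{thm:belowcvx}
Let $0<\tau<\kcvx$. There is $\eps_0>0$, depending only on $\mathfrak s$ and $\tau$, for
which the following hold. All instances involved are finite instances in $\cls$ with one
input sequence and time-independent coefficients.
\begin{enumerate}
\item There is an instance with $m=1$ and $n=2$ whose objective is nonconvex and has two
distinct minimizers.
\item There is an instance with $m=1$ and $n=3$ such that, for every $\lambda\ge\tau$
and every initial control $u^{(0)}\le0$, no iterate of \eqref{eq:pgd} is
$\eps_0$-optimal.
\item Let $m\ge2$ and $0<\eps\le\eps_0$. Suppose a randomized algorithm returns an
$\eps$-optimal control with probability at least $2/3$ on every such instance with
$n=m+2$. Then in the worst case it makes at least $(\eps_0/\eps)^{(m-1)/2}$ queries.
\end{enumerate}
\end{theorem}

\begin{proof}
Choose a reduced list satisfying \eqref{eq:window}, and let $v$ be given by
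Lemma~\ref{lem:model}(3). For $m=1$, both $v$ and $-v$ are minimizers and their midpoint
is not. This proves (1).

Changing the sign of $v$ if necessary, we have $v\ge v_0>0$ on an interval inside
$(0,T)$. Fix a smooth $\psi:[0,\infty)\to[0,1]$ that vanishes on $[0,v_0/2]$ and equals
one on $[v_0,\infty)$. For a unit vector $e$ and $0<\sigma\le1$, set
\[
\chi_e(\theta):=\sigma^2\psi(|\theta|)
\Bigl(1-\sigma^{-2}\Bigl|\frac\theta{|\theta|}-e\Bigr|^2\Bigr)_+^3,
\qquad Z_e:=\operatorname{supp}\chi_e ,
\]
with $\chi_e(0)=0$. This function is $C^2$, and its derivatives of order at most two are
bounded in operator norm independently of $m,e,\sigma$. Append to \eqref{eq:model} the
state
\[
\dot z=az+\delta\chi_e(u),\qquad z(0)=0,
\]
with a separate output $M_Cz$ and constant target $f>0$. Fix $f$ and then $\delta>0$ so
small that the instance lies in $\cls$ and $0\le M_Cz\le f$ always holds. The new
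objective is
\[
J_e[u]=J^\tau[u]+f^2T-\Gamma_e[u],\qquad\Gamma_e[u]:=\int_0^TM_Cz\,(2f-M_Cz)\,\dd t .
\]
The integrand lies between $fM_Cz$ and $2fM_Cz$. Solving for $z$ therefore gives
constants $c_1,K_1>0$ such that
\[
\Gamma_e[ve]\ge2c_1\sigma^2,\qquad
\Gamma_e[u]\le K_1\sigma^2\,|\{t:u(t)\in Z_e\}| .
\]
Since $ve$ minimizes $J^\tau$, every $c_1\sigma^2$-optimal control for $J_e$ has
$\Gamma_e[u]\ge c_1\sigma^2$. Consequently,
\begin{equation}\label{eq:time}
|\{t:u(t)\in Z_e\}|\ge c_1/K_1 .
\end{equation}

For (2), take $m=1$, $e=1$, $\sigma=1$, and $\eps_0\le c_1$. Then
$Z_e\subset(0,\infty)$, so the gradients of $J_e$ and $J^\tau$ agree at nonpositive
controls. By Lemma~\ref{lem:model}(2) all iterates are nonpositive, and none satisfies
\eqref{eq:time}.

For (3), take $\sigma=\sqrt{\eps/c_1}$ and a maximal set of $R$ unit vectors with
pairwise distances greater than $2\sigma$. The corresponding sets $Z_e$ are disjoint. By
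maximality, the balls of radius $2\sigma$ around these vectors cover the sphere. Their
projections cover the unit ball of $\R^{m-1}$, so $R\ge(2\sigma)^{-(m-1)}$.

Consider a deterministic algorithm making at most $Q$ queries, and run it with $\chi_e$
replaced by zero. Its queries meet at most $Q$ of the sets $Z_e$. On each of the other
instances it receives the same answers and returns the same control. By \eqref{eq:time}
and disjointness, that control is $\eps$-optimal for at most $K_1T/c_1$ of them.
Averaging over $e$ and over the random choices of a randomized algorithm gives
\[
Q+K_1T/c_1\ge2R/3 .
\]
For $\eps_0$ small enough, independently of $m\ge2$, we conclude that
$Q\ge R/2\ge(4\sigma)^{-(m-1)}\ge(\eps_0/\eps)^{(m-1)/2}$.
\end{proof}

\subsection{Optimality of the rates}

The same model shows that \eqref{eq:sub} is sharp within a factor of eight at the
threshold. It also shows that the exponent $k$ in \eqref{eq:geo} can at best be doubled.

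\begin{proposition}[Lower bounds on the rates]\label{prop:rates}
Let $\tau\ge\kcvx$, $\lambda\ge L$, and $k\ge1$. With suprema taken over instances in
$\cls$ having a unique minimizer $u^\star$ and over $u^{(0)}\ne u^\star$,
\[
\sup\frac{\|u^{(k)}-u^\star\|^2}{\|u^{(0)}-u^\star\|^2}
\ge\Bigl(1-\frac{\tau-\kcvx}\lambda\Bigr)^{2k}.
\]
If $\tau=\kcvx$ and $k>\lambda/(2\tau)$, then also
\[
\sup\frac{J^\tau[u^{(k)}]-J^\tau[u^\star]}{\|u^{(0)}-u^\star\|^2}\ge\frac\lambda{16k}.
\]
\end{proposition}

\begin{proof}
Use \eqref{eq:model} with $m=1$ and a reduced list for which $\gamma:=\tau-\kcvx'>0$.
For small $\rho$, the model obeys a list whose convexity threshold is below $\tau$. By
Theorem~\ref{thm:conv}, the stationary control $0$ is then its unique minimizer.

Let $\phi$ be a continuous top eigenfunction of $\mathcal K$, and take $u^{(0)}=s\phi$.
For fixed $k$ and $s\to0$, the projection is inactive, and Lemma~\ref{lem:model}(1) gives
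\[
u^{(k)}=s(1-\gamma/\lambda)^k\phi+O(s^3).
\]
The two ratios tend to $(1-\gamma/\lambda)^{2k}$ and
$\frac\gamma2(1-\gamma/\lambda)^{2k}$. Letting $\kcvx'\uparrow\kcvx$ proves the first
claim. For the second, choose $\gamma=\lambda/(2k)$ and use
$(1-\frac1{2k})^{2k}\ge\frac14$.
\end{proof}

\section{Lower Bounds at the Existence Threshold}\label{sec:ex}

Below $\kex$, a single state can reward a large value of $|u(t)|$ on a time interval
while leaving its sign free. We use this freedom first to force oscillation and then to
encode a cut of a graph.

\subsection{Nonexistence}

Let $0<\tau<\kex$. Choose a reduced list with $\tau<\kex'$ and a compact interval
$I_0\subset(0,T)$, of positive length, on which $w>\tau$. For $U=[-\rho,\rho]$, consider
\begin{equation}\label{eq:even}
\begin{gathered}
\dot\xi=a\xi+M_B-\tfrac12u^2(H_A\xi+H_B),\qquad\xi(0)=M_0,\\
\mathcal E[u]:=\int_0^T(M_C\xi+M_F)^2\,\dd t+\frac\tau2\|u\|^2 .
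\end{gathered}
\end{equation}

\begin{lemma}[Free signs]\label{lem:even}
The functional $\mathcal E[u]$ depends only on $|u|$. For small $\rho$, replacing $|u|$
by $\rho$ on an interval $I\subset I_0$ does not increase $\mathcal E$. The decrease is
strict unless $|u|=\rho$ a.e.\ on $I$.
\end{lemma}

\begin{proof}
Only $u^2$ enters \eqref{eq:even}. By \eqref{eq:duality}, the derivative of $\mathcal E$
with respect to $u^2$ has density $\frac12(\tau+\pi(H_A\xi+H_B))$, where $\pi$ is the
adjoint of $\xi$. Uniformly over all controls, $\xi=X+O(\rho^2)$ and $\pi=-P+O(\rho^2)$.
The density is therefore $\frac12(\tau-w)+O(\rho^2)$, which is negative on $I_0$.
\end{proof}

\begin{theorem}[Nonexistence below $\kex$]\label{thm:nonexist}
For every $0<\tau<\kex$, there is an instance in $\cls$ that has no minimizer. It has
one input sequence, one parameter, two states, and time-independent coefficients with
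$A$ diagonal.
\end{theorem}

\begin{proof}
Append to \eqref{eq:even} the state $\dot y=ay+\delta u$, $y(0)=0$, with output $M_Cy$
and target zero. For small $\rho,\delta>0$ the instance lies in $\cls$, and
\[
J^\tau[u]=\mathcal E[u]+M_C^2\|y\|^2 .
\]
Multiplying $u$ by $\operatorname{sign}(\sin jt)$ leaves $\mathcal E$ unchanged. As
$j\to\infty$, these controls tend weakly to zero, so $y\to0$ uniformly. Hence
$\inf J^\tau=\inf\mathcal E$. A minimizer would have $y=0$, and thus $u=0$ a.e. But
$\mathcal E[0]>\inf\mathcal E$ by Lemma~\ref{lem:even}.
\end{proof}

\subsection{NP-hardness with one parameter}

In the next result the architecture is fixed and only the training set varies. We use
the following theorem of H\aa stad \cite{Has}: for every $\alpha>16/17$, it is NP-hard to
find a cut of weight at least $\alpha$ times the maximum in a graph with nonnegative
edge weights.

\begin{theorem}[Hardness below $\kex$]\label{thm:np}
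Let $0<\tau<\kex$. There is an SSM with $n=3$, $m=1$, a constant target, and
coefficients polynomial in $(\omega(t),\theta)$, with the following properties. It lies
in $\cls$ for every finite ensemble of continuous inputs $\omega:[0,T]\to[0,1]^2$. Given
such an ensemble, with rational weights and rational piecewise linear inputs, and given
$1/\eps$ in unary, it is NP-hard to compute an $\eps$-optimal rational step function.
\end{theorem}

\begin{proof}
Append to \eqref{eq:even} the states
\[
\dot y=ay+\delta\,\omega_1(t)u,\qquad\dot z=az+\delta\,\omega_2(t)u\,y,\qquad y(0)=z(0)=0 .
\]
The state $y$ is not read out, and $z$ has output $M_Cz$ with target $-f$. Fix small
rational $\rho,\delta,f>0$ such that Lemma~\ref{lem:even} applies and the model lies in
$\cls$. Fix also an interval $I=[t_0,t_0+l]\subset I_0$ with rational endpoints, whose
length will be chosen below.

Take a graph on $\{1,\dots,N\}$ with rational edge weights $\mu_{ij}$, $i<j$, summing to
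one. Divide $I$ into $N$ equal consecutive intervals $I_i$. Let $\beta_i$ be the tent
function of height one on $I_i$, whose integral is $h:=l/(2N)$. The ensemble consists of
the inputs $(\beta_i,\beta_j)$ with probabilities $\mu_{ij}$. Define
\[
\sigma_i(u):=\frac1{\rho h}\int_0^T\beta_iu\,\dd t\in[-1,1],\qquad
W(\sigma):=\sum_{i<j}\mu_{ij}\sigma_i\sigma_j .
\]
For the input $(\beta_i,\beta_j)$ we have $\|z\|_\infty\le Kh^2$ and
\[
\int_0^Tz\,\dd t=\delta^2\int_{I_j}\int_{I_i}\Psi(s,s')\,\beta_i(s)u(s)\,\beta_j(s')u(s')
\,\dd s\,\dd s',\qquad\Psi(s,s'):=\int_{s'}^Te^{a(t-s)}\dd t .
\]
On $I\times I$, the function $\Psi$ differs from $\Psi_0:=\Psi(t_0,t_0)>0$ by at most
$Kl$. Put $\Delta:=2fM_C\Psi_0\delta^2\rho^2h^2$. Expanding $(M_Cz+f)^2$ and averaging
over the edges gives, for every control $u$,
\begin{equation}\label{eq:cut}
\bigl|J^\tau[u]-\mathcal E[u]-f^2T-\Delta W(\sigma(u))\bigr|
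\le K(lh^2+h^4)\le\Delta/100,
\end{equation}
provided $l$ is a small enough constant independent of the graph.

Let $u$ be $\eps$-optimal with $\eps\le\Delta/100$. This allows $1/\eps=O(N^2)$. Let
$\sigma^\star\in\{\pm1\}^N$ describe a maximum cut. Define $\tilde u$ to be
$\rho\sigma_i^\star$ on $I_i$ and $u$ outside $I$. Then $\sigma(\tilde u)=\sigma^\star$,
and $\mathcal E[\tilde u]\le\mathcal E[u]$ by Lemma~\ref{lem:even}. Since
$J^\tau[u]\le J^\tau[\tilde u]+\eps$, \eqref{eq:cut} yields
\[
W(\sigma(u))\le W(\sigma^\star)+0.03 .
\]
The vector $\sigma(u)$ is computable exactly in polynomial time. As $W$ is affine in each
coordinate, we can round the coordinates to $\pm1$ one at a time without increasing $W$.
A sign vector $\sigma$ cuts weight $(1-W(\sigma))/2$, and the maximum cut has weight at
least $1/2$. We thus obtain a cut of at least $0.97>16/17$ times the maximum weight.
\end{proof}

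\subsection{Nonexistence for a selective layer}

The oscillation in Theorem~\ref{thm:nonexist} also occurs in a standard architecture.
Write $\softp(z)=\log(1+e^z)$. With one channel and one state, the continuous-time S6
layer of \cite[Section~2.2]{FL} is
\[
\dot x=\softp(q\omega+r)\,(\alpha x+b\omega^2),\qquad x(0)=0,
\]
with parameter $\theta=(\alpha,b,q,r)$.

\begin{proposition}[An S6 layer without an optimal path]\label{prop:s6}
Take $U=[-1,0]\times[0,1]\times[-1,1]\times[0,1]$, the inputs $\omega\equiv\pm1$ with
equal probabilities, $C=1$, and a constant target $M$. For all $T,\tau>0$, there is no
minimizer when $M$ is sufficiently large.
\end{proposition}

\begin{proof}
Let $M\ge T\softp(2)$, so that both trajectories $x_\pm$ stay in $[0,M]$. Suppose a
minimizer exists. Replacing $\alpha$ by zero does not decrease $x_\pm$, and it lowers the
penalty unless $\alpha=0$ a.e. Hence $\alpha=0$, and
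$x_\pm(t)=\int_0^tb\softp(r\pm q)\,\dd s$.

Multiply $q$ by $\operatorname{sign}(\sin jt)$. As $j\to\infty$, both trajectories
converge uniformly to $(x_++x_-)/2$, and in the limit the cost drops by
$\frac14\|x_+-x_-\|^2$. Optimality forces $x_+=x_-$, so $bq=0$ a.e. It follows that
$x_\pm(t)\le t\softp(1)$, and the cost is at least $M^2T-MT^2\softp(1)$.

The constant control $(0,1,1,1)$ has cost
$M^2T-\frac12MT^2(\softp(0)+\softp(2))+O(1)$ as $M\to\infty$. By strict convexity of
$\softp$, this is smaller for large $M$, a contradiction.
\end{proof}

\section{A Matching Algorithm Between the Thresholds}\label{sec:alg}

We now show that Theorem~\ref{thm:np} extends to no $\tau>\kex$ unless
$\mathrm{NP}\subseteq\mathrm{BPP}$, and that the exponent in
Theorem~\ref{thm:belowcvx}(3) has the right order between the thresholds. Given a control
within distance $r$ of a minimizer, we guess the minimizer at a bounded number of random
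times. A correct guess determines its state and adjoint to within a small multiple of
$r$. The maximum condition then gives a control within distance $r/2$.

Fix a finite instance with $\tau>\kex$. Let $u^\star$ be the minimizer from
Theorem~\ref{thm:exist}, with state $x^\star$ and adjoint $p^\star$. Write
$\|\cdot\|_\Omega$ for the norm of $L^2(\Omega;\R^n)$. For $x,p:\Omega\to\R^n$, let
$\bar x,\bar p$ be their pointwise projections onto the balls of radii $X(t),P(t)$, and set
\[
\Theta_t(x,p):=\argmax_{\theta\in U}H_t^\tau(\bar x,\bar p,\theta).
\]
The maximized function is $(\tau-\kex)$-strongly concave by Lemma~\ref{lem:env}, and its
gradient is $K$-Lipschitz in $(x,p)$. Together with \eqref{eq:max}, this gives
\begin{equation}\label{eq:Theta}
|\Theta_t(x,p)-u^\star(t)|\le K\bigl(\|x-x^\star(t)\|_\Omega+\|p-p^\star(t)\|_\Omega\bigr).
\end{equation}

Divide $[0,T]$ into $N$ consecutive intervals $I_i$ of length $h=T/N$. Fix an
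$N^{-1/2}$-net $\mathcal N$ for the unit ball of $\R^m$ with at most $(K\sqrt N)^m$
points, taken from a cubic lattice. Given $u\in\mathcal U$ and $r>0$, a \emph{refinement
step} proceeds as follows.
\begin{enumerate}
\item \textbf{Sampling step.} Draw $s_i\in I_i$ and $\zeta_i\in\mathcal N$ uniformly and
independently. Put $\theta_i:=P_U(u(s_i)+r\zeta_i)$ and
\[
A_i:=A(s_i,\cdot\,;\theta_i)-A(s_i,\cdot\,;u(s_i)),\qquad
B_i:=B(s_i,\cdot\,;\theta_i)-B(s_i,\cdot\,;u(s_i)).
\]
\item \textbf{Forward and adjoint steps.} Let $\Phi$ be the propagator for the control
$u$. For $t\in I_j$, define recursively
\begin{equation}\label{eq:hat}
\begin{aligned}
\hat x(t)&:=x^u(t)+h\sum_{i<j}\Phi(t,s_i)\bigl(A_i\hat x(s_i)+B_i\bigr),\\
\hat p(t)&:=-2\int_t^T\Phi(s,t)^\top C^\top(C\hat x-\mathcal F)(s)\,\dd s
+h\sum_{i>j}\Phi(s_i,t)^\top A_i^\top\hat p(s_i).
\end{aligned}
\end{equation}
\item \textbf{Maximization step.} Return any $u^+\in\mathcal U$ such that
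$|u^+(t)-\Theta_t(\hat x(t),\hat p(t))|\le r/4$ for all $t$.
\end{enumerate}

\begin{lemma}[Halving the error]\label{lem:half}
There is $N$, depending only on $\mathfrak s$ and $\tau$, such that if
$\|u-u^\star\|_\infty\le r$, then $\|u^+-u^\star\|_\infty\le r/2$ with probability at
least $2^{-Km}$.
\end{lemma}

\begin{proof}
Until $N$ is chosen, all constants are independent of $N$. Let $\delta A(s)$ and
$\delta B(s)$ be the coefficients at $u^\star(s)$ minus those at $u(s)$. Both have norm
at most $Kr$. Variation of constants gives
\begin{equation}\label{eq:true}
\begin{aligned}
x^\star(t)&=x^u(t)+\Phi(t,0)\int_0^tf_1\,\dd s,\\
p^\star(t)&=-2\int_t^T\Phi(s,t)^\top C^\top(Cx^\star-\mathcal F)(s)\,\dd s
+\Phi(0,t)^\top\int_t^Tf_2\,\dd s,
\end{aligned}
\end{equation}
where $f_1(s):=\Phi(0,s)(\delta A\,x^\star+\delta B)(s)$ and
$f_2(s):=\Phi(s,0)^\top(\delta A^\top p^\star)(s)$. The propagator has norm at most
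$e^{M_AT}$ in both time directions, so $\|f_1(s)\|_\Omega+\|f_2(s)\|_\Omega\le Kr$.

For $f\in\{f_1,f_2\}$, the random vectors $Z_i:=\int_{I_i}f\,\dd s-hf(s_i)$ are
independent and centered, and $\|Z_i\|_\Omega\le Khr$. Doob's inequality and
orthogonality give
\[
\E\max_j\Bigl\|\sum_{i\le j}Z_i\Bigr\|_\Omega^2
\le4\sum_i\E\|Z_i\|_\Omega^2\le\frac{Kr^2}N .
\]
By Markov's inequality, with probability at least $1/2$ all partial sums, and hence all
tail sums, have norm at most $Kr/\sqrt N$ for both choices of $f$. Conditionally on the
$s_i$, with probability at least $|\mathcal N|^{-N}$ we have
$|\theta_i-u^\star(s_i)|\le r/\sqrt N$ for every $i$. Assume that both events occur. Then
$A_i,B_i$ differ from $\delta A(s_i),\delta B(s_i)$ by at most $Kr/\sqrt N$.

Let $d_j$ and $d_j'$ be the suprema over $I_j$ of $\|\hat x-x^\star\|_\Omega$ and
$\|\hat p-p^\star\|_\Omega$. Subtract \eqref{eq:hat} from \eqref{eq:true}. The integrals
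of $f_1,f_2$ over the interval containing $t$ contribute at most $Khr$, so
\[
d_j\le\frac{Kr}{\sqrt N}+Kh\sum_{i<j}d_i,\qquad
d_j'\le\frac{Kr}{\sqrt N}+K\max_id_i+Kh\sum_{i>j}d_i' .
\]
The discrete Gronwall inequality gives $d_j+d_j'\le Kr/\sqrt N$. By \eqref{eq:Theta},
\[
\|u^+-u^\star\|_\infty\le r/4+Kr/\sqrt N .
\]
Choose $N$ so that the last term is at most $r/4$. For this $N$, the two events have
joint probability at least $\frac12|\mathcal N|^{-N}\ge2^{-Km}$.
\end{proof}

\begin{theorem}[Global optimization above $\kex$]\label{thm:alg}
Let $\tau>\kex$ and $0<\eps\le1$. There is a randomized algorithm that, for every finite
instance in $\cls$ of size $S$, returns an $\eps$-optimal step function with probability
at least $2/3$. It uses at most $(2/\eps)^{Km}S^K$ arithmetic operations and pointwise
evaluations of the data, performed with $O(\log(2mS/\eps))$ bits of precision. The
constant $K$ depends only on $\mathfrak s$ and $\tau$.
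\end{theorem}

\begin{proof}
Start from $u=0$ and $r=1$. Apply $k$ refinement steps, halving $r$ after each one. By
Lemma~\ref{lem:half}, the result is within $2^{-k}$ of $u^\star$ with probability at least
$2^{-Kmk}$. The gradient of $J^\tau$ is bounded by $K$, so for
$k=\lceil\log_2(K/\eps)\rceil$ such a result is $\eps/2$-optimal.

Make $\lceil2^{Kmk+1}\rceil$ independent runs. At least one succeeds with probability at
least $1-e^{-2}>2/3$. Evaluate the objective of each result to accuracy $\eps/4$ and
return the best. Appendix~\ref{app:disc} shows that each refinement step and each
evaluation costs at most $(2/\eps)^{Km}S^K$ operations at the stated precision.
\end{proof}

\begin{remark}[Endpoints]
The exponent obtained in Theorem~\ref{thm:alg} grows without bound as
$\tau\downarrow\kex$. We do not determine the complexity at $\tau=\kex$, nor whether the
minimizer is always unique at $\tau=\kcvx$.
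\end{remark}

\appendix

\section{Proof of Proposition~\ref{prop:size}}\label{app:size}

\begin{proof}
(1) The function $w$ is Lipschitz, positive on $[0,T)$, and zero at $T$. Choose a compact
interval $I\subset[0,T)$, of positive length, that contains a maximum point of $w$. On
$I\times I$ we have $\mathsf k\ge c>0$. For $\eta>0$, put
$v:=\mathbf 1_I/(\kex-w+\eta)$. Then
\[
\langle v,\mathcal Kv\rangle-\kex\|v\|^2\ge c\Bigl(\int_Iv\,\dd t\Bigr)^2-\int_Iv\,\dd t .
\]
Since $w$ is Lipschitz, $\int_Iv\,\dd t\to\infty$ as $\eta\downarrow0$. Thus
$\kcvx>\kex$.

The self-adjoint operator $\mathcal K$ is a compact perturbation of multiplication by
$w$, so its essential spectrum is the range of $w$. The top of its spectrum, $\kcvx$, is
therefore an eigenvalue. An eigenfunction satisfies
$\phi=(\kcvx-w)^{-1}\int_0^T\mathsf k(\cdot,s)\phi(s)\,\dd s$ and is continuous.

For fixed $T$, the functions $w$ and $\mathsf k$ depend continuously on the list in the
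supremum norm, and they tend to zero with $M_C$. Multiplying $M_C$ by $s>1$ multiplies
both by at least $s$ pointwise. The supremum defining $\kcvx$ may be restricted to
$v\ge0$, so both thresholds are also multiplied by at least $s$.

(2) Here all implied constants are independent of $T$. If $a>0$, then
$X(t),g(t)\lesssim e^{at}$ and $P(t)\lesssim e^{a(2T-t)}$, with matching lower bounds on
$[1,T-1]$. Hence $w$ and $\mathsf k$ are $O(e^{2aT})$ everywhere and have exactly this
order on that interval and its square. If $a=0$, then $X,g\lesssim T$ and
$P\lesssim T^2$, with matching lower bounds on $[T/4,T/2]$. The same statement about $w$
and $\mathsf k$ then holds with $T^3$. In both cases the upper bound on $\kcvx$ follows
from $\kcvx\le\kex+T\|\mathsf k\|_\infty$. The lower bound follows by testing with the
indicator of the interval.

If $a<0$, then $X,P\lesssim1$ and $\mathsf k(t,s)\lesssim e^{a|t-s|}$. Young's convolution
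inequality gives $\kcvx\lesssim1$, while $\kex\ge H_BP(0)\gtrsim1$.

(3) The constant of \cite{FL} is $\kstab=C_H(C_x+C_p+1)$, where
\begin{gather*}
M_X=(M_0+TM_B)e^{M_AT},\qquad M_P=2TM_C(M_CM_X+M_F)e^{M_AT},\\
K_X=(G_AM_X+G_B)e^{M_AT},\qquad C_x=TK_X,\qquad C_p=Te^{M_AT}(M_PG_A+2M_C^2TK_X),\\
C_H=\max\{M_PG_A,\ G_AM_X+G_B,\ M_P(H_AM_X+H_B)\}.
\end{gather*}
We have $X\le M_X$, $P\le M_P$, and $e^{a(t-s)}g(s)\le K_X$ for $s\le t$. Therefore
\[
\kex\le C_H,\qquad T\|\mathsf k\|_\infty\le C_HC_x,\qquad
0<2M_C^2\|\mathcal V\|_{\mathrm{op}}^2\le2M_C^2T^2K_X^2\le C_HC_p .
\]
Adding these bounds proves both inequalities. Finally, $C_H$ and $C_p$ each have order
$T^3e^{3M_AT}$, and $C_x$ has order $T^2e^{2M_AT}$.
\end{proof}

\section{Discretization of the refinement step}\label{app:disc}

Let $\eta=c\eps^2$, with $c$ chosen below. Represent all controls as step functions on a
uniform grid that refines the intervals $I_j$ and has mesh of order $\eta/(1+\Lambda)$.
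On each grid cell the coefficients are bounded and $\Lambda$-Lipschitz in time. Euler's
method and the rectangle rule therefore compute $\Phi$, $x^u$, and $J^\tau[u]$ with error
at most $K\eta$.

By the discrete Gronwall inequality, the functions $\hat x,\hat p$ in \eqref{eq:hat} are
bounded by $K$ for every outcome of the sampling. They are also $K$-Lipschitz on each
$I_j$. Moving $s_i$ to the left endpoint of its grid cell leaves $u(s_i)$ and $\theta_i$
unchanged, and it changes the other terms in \eqref{eq:hat} by at most $K\eta$. It thus
suffices to sample the grid cell of $s_i$. Another application of Gronwall's inequality
shows that $\hat x,\hat p$ are computed with error at most $K\eta$.

The function maximized in the definition of $\Theta_t(\hat x(t),\hat p(t))$ varies by at
most $K\eta$ as $t$ ranges over one cell, and it is $K$-Lipschitz in $\theta$. At the
left endpoint of the cell, maximize its computed values over an $\eta$-net of $U$ with at
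most $(K/\eta)^m$ points. The selected point has value within $K\eta$ of the true maximum
for every $t$ in the cell. By strong concavity, it lies within $K\sqrt\eta$ of
$\Theta_t(\hat x(t),\hat p(t))$. Every radius used in Theorem~\ref{thm:alg} satisfies
$r\ge\eps/K$, so this distance is at most $r/4$ when $c$ is small.

The total work is at most $(2/\eps)^{Km}S^K$. Each computed value depends on a number of
operations polynomial in $mS/\eps$, and the recursions amplify errors by a bounded
factor. Rounding to $O(\log(2mS/\eps))$ bits therefore adds at most $K\eta$ to the errors
above.

\end{document}
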